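# EXTREMA OF THE RITZ VALUES IN PRECONDITIONED INVERSE SUBSPACE ITERATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Neymeyr showed that the poorest step of preconditioned inverse iteration from a given vector is a step of exact inverse iteration with a positive shift. We ask what remains of this when a subspace is iterated. For any given subspace we determine the exact range of each new Ritz value as the preconditioner runs through all matrices, symmetric or not, whose error propagation matrix has energy norm at most $\gamma<1$. The ends of these ranges are read off from the eigenvalue curves of one low rank modification of the matrix.

If the block of residuals has full rank, each maximum comes from a positive shift. Moreover, every step is then dominated, in all Ritz values at once, by an admissible step which is inverse iteration with a matrix shift having positive eigenvalues. Under the same rank condition, symmetric preconditioners attain the extrema of any Ritz value whose range is disjoint from the neighboring ranges. Without this separation the shift principle can fail within the symmetric class: in an example of dimension five, every poorest symmetric preconditioner excites an eigenvector orthogonal to the given subspace.

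## 1. INTRODUCTION

The lowest eigenvalues of a discretized elliptic operator are often computed by iterations that need only matrix–vector products and an approximate inverse, such as a multigrid cycle. Let $A\in\mathbf R^{n\times n}$ be symmetric positive definite, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and Rayleigh quotient $\lambda(x)=x^TAx/x^Tx$. A mass matrix can be absorbed by a change of basis. The basic scheme is preconditioned inverse iteration (PINVIT),
$$x'=x-B^{-1}(Ax-\lambda(x)x).$$
We fix $0<\gamma<1$ and call the preconditioner *admissible* if
$$\|I-B^{-1}A\|_A\le\gamma. \tag{1.1}$$
Symmetry of $B$ is assumed only where it is stated. For the practical use of nonsymmetric preconditioners see [3].

Neymeyr [9] proved that the iterates $x'$ belonging to symmetric admissible preconditioners fill a ball. He also proved that the Rayleigh quotient takes its maximum on this ball in a multiple of $(A+\alpha I)^{-1}x$ with $\alpha>0$. Thus the worst preconditioner acts like a positive shift, and it introduces no eigenvectors which are absent from $x$. This is the basis of the mesh independent estimates in [10, 7]; see [1] for a short derivation of these estimates. The minima behave differently and are studied in [12].

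In practice one iterates a subspace $\mathcal X$ of dimension $s<n$. Let the columns of $X$ be an orthonormal basis of $\mathcal X$. One step reads
$$\mathcal X'=\operatorname{span}(X-B^{-1}R),\qquad R=AX-X(X^TAX). \tag{1.2}$$
It is followed by the Rayleigh–Ritz procedure, which gives the Ritz values $\theta_1(\mathcal X')\le\dots\le\theta_s(\mathcal X')$. Our question is this:

*For a given subspace, what are the extrema of the new Ritz values, and is the poorest convergence still inverse iteration with a positive shift?*

The problem does not split into $s$ vector problems. One preconditioner acts on all columns, and the Rayleigh–Ritz procedure recombines the columns after the preconditioner has been chosen.

The answer depends on the weighted harmonic mean
$$H=\big((1-\gamma^2)\,X^TA^{-1}X+\gamma^2(X^TAX)^{-1}\big)^{-1}. \tag{1.3}$$
Let $\mu_k(t)$ be the $k$th smallest eigenvalue of $A-tXHX^T$. Theorem 3.1 shows, for every $\mathcal X$, that the values of $\theta_j(\mathcal X')$ over all admissible preconditioners fill exactly the interval
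$$\Big[\ \sup_{0\le t<1}\frac{\mu_j(t)}{1-t},\ \ \inf_{t>1}\frac{\mu_{s-j+1}(t)}{1-t}\ \Big]. \tag{1.4}$$
If $R$ has full column rank, we prove the following in addition.

- Every subspace attaining the right end has a corresponding Ritz vector $(A+\alpha I)^{-1}x$ with $x\in\mathcal X$ and $\alpha>0$ (Theorem 3.3).
- Symmetric preconditioners attain the right end if $j=s$ or if the next interval is disjoint from (1.4). The usual assumption $\theta_j(\mathcal X)<\lambda_{j+1}$ is sufficient for this (Theorem 3.3).
- For every admissible step there is another one, with no smaller Ritz values, which is inverse iteration with a matrix shift having positive eigenvalues (Theorem 4.2).

For a single vector, symmetry of $B$ makes no difference to the set of iterates. For subspaces it does. Theorem 5.1 gives an example with $s=2$ in which the poorest convergence within the symmetric class depends on an eigenvalue that does not contribute to $\mathcal X$.

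Earlier work on (1.2) provides convergence estimates. Bramble, Pasciak and Knyazev [5] treat sufficiently accurate initial subspaces. Neymeyr [11] bounds each new Ritz value in terms of the old one and the two enclosing eigenvalues. Ovtchinnikov [14] and Zhou and Neymeyr [17] give cluster robust estimates for iterations of this type. These bounds cover whole families of subspaces and are attained at most by special members. To our knowledge the extrema for a given subspace have not been determined for $s>1$. Formula (1.4) is the best possible one–step estimate under (1.1) for each individual subspace. Since it involves $A^{-1}$, it is meant as a tool of analysis.

The main tool is a criterion for two quadratic forms to be nonpositive on a common $k$–dimensional subspace. For $k=1$ it is a form of the S–lemma [16, 15]. Its closest relative for $k>1$ is the theorem of Li and Sze [8] on common isotropic subspaces of two complex Hermitian forms. That theorem does not hold over the reals, and we prove the real statement for inequalities directly.

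Section 2 describes the set of possible subspaces. Section 3 determines the extrema of the individual Ritz values, also for block steepest descent. Section 4 treats all Ritz values together, and Section 5 contains the counterexample. The lemma on quadratic forms is proved in Appendix A.

## 2. THE GEOMETRY OF THE SUBSPACE ITERATION

We write $\lambda_k(F)$ for the $k$th smallest eigenvalue of a symmetric matrix $F$, and we omit the identity matrix in expressions like $A+\alpha$. Inequalities between symmetric matrices refer to their quadratic forms. Put
$$H_0=(X^TA^{-1}X)^{-1},\qquad H_1=X^TAX,\qquad P=XHX^T,$$
and
$$D=A^{-1}RH_1^{-1}=XH_1^{-1}-A^{-1}X.$$
Multiplying out gives $D^TAD=H_0^{-1}-H_1^{-1}$. Together with (1.3) this shows
$$H_0\le H\le H_1. \tag{2.1}$$
In terms of the error propagation matrix $K=I-B^{-1}A$ we have
$$(X-B^{-1}R)H_1^{-1}=A^{-1}X+KD. \tag{2.2}$$
Every $K$ with $\|K\|_A\le\gamma$ belongs to an admissible preconditioner. This preconditioner is symmetric, and then positive definite, exactly if $K$ is $A$–selfadjoint.

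Let $E_\gamma(\mathcal X)$ be the set of all subspaces (1.2) with admissible $B$. The role of the circular cone in [9] is taken by
$$C_\gamma(\mathcal X)=\{y\in\mathbf R^n;\ y^T(A-P)y\le0\}.$$

**Lemma 2.1.**

(a) *$E_\gamma(\mathcal X)$ is the set of all $s$–dimensional subspaces contained in $C_\gamma(\mathcal X)$.*

(b) *Every subspace $\mathcal U\subset C_\gamma(\mathcal X)$ is contained in $\mathcal X'$ for some admissible $B$.*

(c) *If $\dim\mathcal U=1$, then $B$ in (b) can be chosen symmetric.*

*Proof.* For $y\in\mathbf R^n$ and $a\in\mathbf R^s$,
$$\begin{aligned}\|y-A^{-1}Xa\|_A^2-\gamma^2\|Da\|_A^2&=y^TAy-2y^TXa+a^TH^{-1}a\\&=y^T(A-P)y+\|a-HX^Ty\|_{H^{-1}}^2.\end{aligned} \tag{2.3}$$
For $y=(A^{-1}X+KD)a$ the left–hand side is nonpositive. Hence $y\in C_\gamma(\mathcal X)$, and $y=0$ forces $a=0$. So each $\mathcal X'$ has dimension $s$ and lies in the cone. The converse in (a) follows from (b).

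To prove (b), put $a(y)=HX^Ty$ for $y\in\mathcal U$. By (2.3),
$$\|y-A^{-1}Xa(y)\|_A\le\gamma\|Da(y)\|_A.$$
As in Douglas' factorization lemma [6], the assignment $Da(y)\mapsto y-A^{-1}Xa(y)$ is therefore a well defined linear map of $A$–norm at most $\gamma$. Extend it by zero on the $A$–orthogonal complement of its domain and call the result $K$. Then (2.2) gives $\mathcal U\subset\mathcal X'$.

In (c) only one vector has to be mapped to a prescribed image. This is done by an $A$–orthogonal reflection multiplied by a factor of modulus at most $\gamma$, which is the Householder construction of [9, Lemmas 2.2 and 2.3]. □

Some results need the assumption

(AR)  $R$ has rank $s$.

For $s=1$ it says that the iterate is not an eigenvector. Under (AR) both inequalities in (2.1) are strict. Since
$$X^T(A-P)X=H_1-H,\qquad X^TA^{-1}(A-P)A^{-1}X=H_0^{-1}(H_0-H)H_0^{-1},$$
assumption (AR) implies
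$$A-P \text{ is positive definite on } \mathcal X \text{ and negative definite on } A^{-1}\mathcal X. \tag{2.4}$$

## 3. EXTREMA OF THE RITZ VALUES ON $E_\gamma(\mathcal X)$

### 3.1. The range of a Ritz value.

The matrices $K$ form a compact convex set, and $\theta_j(\mathcal X')$ depends continuously on $K$. Its range is thus an interval $[\theta_j^-,\theta_j^+]$. For $\alpha>0$ let
$$0<\kappa_1(\alpha)\le\dots\le\kappa_s(\alpha)$$
be the eigenvalues of the $s\times s$ matrix $HX^T(A+\alpha)^{-1}X$.

**Theorem 3.1.** *For every $s$–dimensional subspace $\mathcal X$ and $j=1,\dots,s$,*
$$\theta_j^-=\sup_{0\le t<1}\frac{\lambda_j(A-tP)}{1-t},\qquad \theta_j^+=\inf_{t>1}\frac{\lambda_{s-j+1}(A-tP)}{1-t}. \tag{3.1}$$
*The maximum is also given by*
$$\frac1{\theta_j^+}=\sup_{\alpha>0}\ \frac1\alpha\Big(\frac1{\kappa_j(\alpha)}-1\Big). \tag{3.2}$$

*Proof.* By the Courant–Fischer principle and Lemma 2.1, we have $\theta_j^-\le\theta$ if and only if $A-\theta$ and $A-P$ are nonpositive on a common $j$–dimensional subspace. Their convex combinations are $A-tP-(1-t)\theta$. By Lemma A.1 the condition is equivalent to
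$$\lambda_j(A-tP)\le(1-t)\theta\qquad\text{for } 0\le t\le1.$$
The value $t=1$ may be omitted by continuity. This proves the first formula.

Now let $k=s-j+1$ and $\theta>0$. In the same way, $\theta_j^+\ge\theta$ if and only if $A-P$ and $\theta-A$ are nonpositive on a common $k$–dimensional subspace. Put
$$G(\eta)=A-P+\eta(\theta-A).$$
By Lemma A.1 and continuity, the condition means that $\lambda_k(G(\eta))\le0$ for all $\eta\ge0$.

We show that the multipliers $\eta>1$ are redundant. The matrix $G(1)=\theta-P$ leaves $\mathcal X$ invariant and equals $\theta>0$ on $\mathcal X^\perp$. If $\lambda_k(G(1))\le0$, then $\theta-P$ is therefore nonpositive on a $k$–dimensional subspace of $\mathcal X$. By (2.1), $P-A$ is nonpositive on all of $\mathcal X$. Hence
$$G(\eta)=\eta(\theta-P)+(\eta-1)(P-A)$$
is nonpositive on that subspace for every $\eta\ge1$. We obtain
$$\theta_j^+\ge\theta\quad\Longleftrightarrow\quad\lambda_k(G(\eta))\le0\ \text{ for } 0\le\eta\le1. \tag{3.3}$$
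Again the endpoints may be omitted. For $0<\eta<1$ put $t=1/(1-\eta)$ and $\alpha=(t-1)\theta$. Then
$$tG(\eta)=A+\alpha-tP. \tag{3.4}$$
The right–hand side of (3.3) thus says that $\lambda_k(A-tP)/(1-t)\ge\theta$ for all $t>1$. This proves the second formula.

Finally, the matrix (3.4) is congruent to $I-t(A+\alpha)^{-1/2}P(A+\alpha)^{-1/2}$, whose $k$th smallest eigenvalue is $1-t\kappa_j(\alpha)$. By the law of inertia, $\lambda_k(G(\eta))$ has the sign of
$$1-(1+\alpha/\theta)\,\kappa_j(\alpha). \tag{3.5}$$
So $\theta_j^+\ge\theta$ if and only if $1/\theta\ge(1/\kappa_j(\alpha)-1)/\alpha$ for all $\alpha>0$. This is (3.2). □

The next corollary extends the reduction of dimension in [9, Lemma 4.11].

**Corollary 3.2.** *The numbers $\theta_j^+$ depend on $A$ only through its restriction to the smallest invariant subspace containing $\mathcal X$. Furthermore,*
$$\lambda_j\le\theta_j^-\le\theta_j^+\le\lambda_j(H)\le\theta_j(\mathcal X). \tag{3.6}$$

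*Proof.* Formula (3.2) involves only $X^TAX$ and $X^T(A+\alpha)^{-1}X$ for $\alpha\ge0$. For (3.6), take $t=0$ and $t\to\infty$ in (3.1) and use (2.1). □

Formula (3.1) also explains why minima and maxima behave differently. An eigenvector of $A$ orthogonal to $\mathcal X$ contributes a constant positive eigenvalue to $A-tP$. This eigenvalue can enter the formula for $\theta_j^-$, whereas the formula for $\theta_j^+$ uses only negative eigenvalues.

As a check, take $s=1$, $A=\operatorname{diag}(1,3)$, $\lambda(x)=2$ and $\gamma=0.1$. Then $H^{-1}=0.665$ and
$$\frac1{\theta_1^+}=\sup_{\alpha>0}\frac1\alpha\Big(0.665\,\frac{(1+\alpha)(3+\alpha)}{2+\alpha}-1\Big)\approx0.8037.$$
Thus $\theta_1^+\approx1.244$, in agreement with the value $\Phi_{12}\approx0.244$ in [9, Section 5].

### 3.2. Positive shifts and symmetric preconditioners.

**Theorem 3.3.** *Assume (AR) and let $1\le j\le s$.*

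(a) *The supremum in (3.2) is attained at some $\alpha>0$ with the following property. Every $\mathcal Y\in E_\gamma(\mathcal X)$ with $\theta_j(\mathcal Y)=\theta_j^+$ has a Ritz vector for this Ritz value of the form*
$$y=(A+\alpha)^{-1}x,\qquad x\in\mathcal X.$$

(b) *A symmetric admissible preconditioner attains $\theta_j^+$ if $j=s$ or $\theta_j^+<\theta_{j+1}^-$.*

(c) *A symmetric admissible preconditioner attains $\theta_j^-$ if $j=1$ or $\theta_{j-1}^+<\theta_j^-$.*

*Proof.* (a) Let $\theta=\theta_j^+$ and $k=s-j+1$. There is an $\eta\in[0,1]$ with $\lambda_k(G(\eta))=0$, since otherwise the condition in (3.3) would also hold for a slightly larger $\theta$. By (2.4) we have $\eta>0$.

Let $\mathcal U$ be spanned by the Ritz vectors of $\mathcal Y$ with indexes $j,\dots,s$. Both $A-P$ and $\theta-A$ are nonpositive on $\mathcal U$. As $\dim\mathcal U=k$, there is a nonzero $y\in\mathcal U$ orthogonal to the first $k-1$ eigenvectors of $G(\eta)$. On the orthogonal complement of these eigenvectors $G(\eta)$ is positive semidefinite, while $y^TG(\eta)y\le0$. Consequently
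$$G(\eta)y=0,\qquad y^T(A-P)y=0. \tag{3.7}$$
If $\eta=1$, then $\theta y=Py\in\mathcal X$, which contradicts (2.4). Hence $0<\eta<1$, and (3.4) gives $(A+\alpha)y=tPy\in\mathcal X$. The expression (3.5) vanishes, so this $\alpha$ attains the supremum.

Now let $\mathcal X'$ be *any* member of $E_\gamma(\mathcal X)$ which contains $y$. The form $A-P$ is semidefinite on $\mathcal X'$ and vanishes at $y$. Therefore $(A-P)y\perp\mathcal X'$, and (3.7) yields
$$(A-\theta)y=\eta^{-1}(A-P)y\perp\mathcal X'.$$
Thus $(\theta,y)$ is a Ritz pair of $\mathcal X'$. The choice $\mathcal X'=\mathcal Y$ completes (a).

(b) By Lemma 2.1(c), some symmetric admissible preconditioner gives a subspace $\mathcal X'$ containing $y$. We have just seen that $\theta=\theta_i(\mathcal X')$ for some $i$. The assumption forces $i\le j$, so that $\theta\le\theta_j(\mathcal X')\le\theta_j^+=\theta$.

(c) Let $\theta=\theta_j^-$ and $F(t)=(1-t)(A-\theta)+t(A-P)$. As in (a), minimality of $\theta$ and (2.4) give a $t\in[0,1)$ with $\lambda_j(F(t))=0$. Apply the argument for (3.7) to the span of the first $j$ Ritz vectors of a minimizing subspace. It produces a nonzero $y\in C_\gamma(\mathcal X)$ with
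$$F(t)y=0,\qquad t\,y^T(A-P)y=0.$$
Choose a symmetric admissible preconditioner with $y\in\mathcal X'$. Then $(1-t)(A-\theta)y=-t(A-P)y\perp\mathcal X'$, so $\theta=\theta_i(\mathcal X')$ for some $i$. Here the assumption forces $i\ge j$, and $\theta_j(\mathcal X')=\theta$ follows. □

By (3.6), the condition in (b) holds whenever $\theta_j(\mathcal X)<\lambda_{j+1}$. If the conditions in (b) and (c) both hold, symmetric preconditioners produce the whole interval (1.4), because the corresponding matrices $K$ form a convex set.

### 3.3. Block steepest descent.

Block preconditioned steepest descent [13] applies the Rayleigh–Ritz procedure to $\mathcal X+\operatorname{span}(B^{-1}R)=\mathcal X+\mathcal X'$. To treat it, we only have to change the cone. Under (AR) define
$$Q=(A-P)-(A-P)X(H_1-H)^{-1}X^T(A-P).$$

**Theorem 3.4.** *Assume (AR). Then $\dim(\mathcal X+\mathcal X')=2s$ for every admissible $B$. For $1\le j\le2s$ the range of $\theta_j(\mathcal X+\mathcal X')$ over all admissible preconditioners is*
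$$\Big[\ \sup_{t\ge0}\lambda_j(A+tQ),\ \ \inf_{t\ge0}\lambda_{n-2s+j}(A-tQ)\ \Big].$$

*Proof.* By (2.4) we have $\mathcal X\cap\mathcal X'=\{0\}$ and
$$w^TQw=\min_{x\in\mathcal X}(w+x)^T(A-P)(w+x),$$
where the minimizer $x(w)$ is linear in $w$. Hence $Q$ is nonpositive on every $\mathcal X+\mathcal X'$. Conversely, let $Q$ be nonpositive on a subspace $\mathcal U$. Then $\{w+x(w);\ w\in\mathcal U\}$ is a subspace in $C_\gamma(\mathcal X)$, so $\mathcal U$ lies in some $\mathcal X+\mathcal X'$ by Lemma 2.1(b).

We can now argue as in Theorem 3.1. By the Courant–Fischer principle and Lemma A.1, the minimum is at most $\theta$ exactly if $\lambda_j(A-\theta+tQ)\le0$ for all $t\ge0$. The maximum is at least $\theta$ exactly if $\lambda_{2s-j+1}(\theta-A+tQ)\le0$ for all $t\ge0$. □

## 4. CHARACTERIZATION OF THE POOREST SUBSPACES BY MATRIX SHIFTS

Theorem 3.3 describes one Ritz vector at a time. We now return to (1.2) and describe whole subspaces.

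The cone $C_\gamma(\mathcal X)$ meets $\mathcal X^\perp$ only in the origin. So every member of $E_\gamma(\mathcal X)$ has a unique basis $Y$ with $X^TY=I$, and Lemma 2.1 identifies $E_\gamma(\mathcal X)$ with the compact convex set
$$\mathcal E=\{Y\in\mathbf R^{n\times s};\ X^TY=I,\ Y^TAY\le H\}.$$
With $\Pi=I-XX^T$, we say that $Y$ results from *inverse iteration with the matrix shift* $S\in\mathbf R^{s\times s}$ if
$$\Pi(AY+YS)=0, \tag{4.1}$$
that is, if the columns of $AY+YS$ lie in $\mathcal X$. For $S=0$ this is exact inverse subspace iteration. If $S$ is diagonalizable with positive eigenvalues $\alpha_i$, then applying (4.1) to its eigenvectors gives
$$\operatorname{span}Y=\operatorname{span}\{(A+\alpha_1)^{-1}x_1,\dots,(A+\alpha_s)^{-1}x_s\},\qquad x_i\in\mathcal X. \tag{4.2}$$

As in [9] we use Lagrange multipliers, but here they are applied to a convex problem.

**Lemma 4.1.** *Assume (AR) and let $\Gamma\in\mathbf R^{s\times s}$ be symmetric positive definite. The unique minimizer $Y$ of $\operatorname{tr}(\Gamma Y^TY)$ on $\mathcal E$ satisfies $Y^TAY=H$. It also satisfies (4.1) with a diagonalizable $S$ whose eigenvalues are positive.*

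*Proof.* The objective is strictly convex, and $Y\mapsto Y^TAY$ is convex in the semidefinite order. The point $A^{-1}XH_0$ is strictly feasible because $H_0<H$. By the multiplier theorem for convex programs with a strictly feasible point [4, Section 5.9], there is a symmetric $\Lambda\ge0$ with
$$\Pi(Y\Gamma+AY\Lambda)=0,\qquad\operatorname{tr}\big(\Lambda(H-Y^TAY)\big)=0.$$
By (2.4), $\Pi Y$ has rank $s$ for every $Y\in\mathcal E$. The first equation therefore forces $\Lambda$ to be nonsingular. The second then gives $Y^TAY=H$. Finally, (4.1) holds with $S=\Gamma\Lambda^{-1}$, which is a product of two positive definite matrices. □

**Theorem 4.2.** *Assume (AR).*

(a) *For every $\mathcal Y_0\in E_\gamma(\mathcal X)$ there is a $\mathcal Y=\operatorname{span}Y\in E_\gamma(\mathcal X)$ such that*
$$\theta_j(\mathcal Y)\ge\theta_j(\mathcal Y_0),\qquad j=1,\dots,s,$$
*and such that (4.1) holds for a matrix $S$ with only positive real eigenvalues.*

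(b) *The sum $\sum_j1/\theta_j(\mathcal Y)$ has a unique minimizer on $E_\gamma(\mathcal X)$. This minimizer has the form (4.2) with positive shifts.*

*Proof.* (a) Let $Y_0\in\mathcal E$ be the basis of $\mathcal Y_0$. For $N=1,2,\dots$ let $Y_N$ minimize
$$f_N(Y)=\operatorname{tr}\exp\big(N(Y^TY-Y_0^TY_0)\big)$$
on $\mathcal E$. From $f_N(Y_N)\le f_N(Y_0)=s$ we get
$$Y_N^TY_N\le Y_0^TY_0+\frac{\log s}{N}\,I.$$
At $Y_N$ the function $f_N$ has the same derivative as the convex function $\operatorname{tr}(\Gamma_NY^TY)$, where
$$\Gamma_N=N\exp\big(N(Y_N^TY_N-Y_0^TY_0)\big).$$
Since $\mathcal E$ is convex, $Y_N$ minimizes this function too. Lemma 4.1 gives $Y_N^TAY_N=H$ and a shift $S_N$ with positive eigenvalues.

Pass to a subsequence with $Y_N\to Y\in\mathcal E$. As $\Pi Y$ has full rank, (4.1) shows that $S_N$ converges to a shift $S$ for $Y$. The eigenvalues of $S$ are real and nonnegative, and
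$$Y^TAY=H\ge Y_0^TAY_0,\qquad Y^TY\le Y_0^TY_0.$$
Thus $\lambda(Ya)\ge\lambda(Y_0a)$ for all $a\ne0$, which proves the inequalities for the Ritz values.

It remains to exclude the eigenvalue zero. If $Sa=0$ with $a\neq0$, then $Ya\in A^{-1}\mathcal X$ by (4.1). Since $Y^T(A-P)Y=0$, this contradicts (2.4).

(b) For $Y\in\mathcal E$ we have
$$\sum_j1/\theta_j(\operatorname{span}Y)=\operatorname{tr}\big((Y^TAY)^{-1}Y^TY\big)\ge\operatorname{tr}(H^{-1}Y^TY),$$
with equality if $Y^TAY=H$. The assertion follows from Lemma 4.1 with $\Gamma=H^{-1}$. □

By (a), every continuous measure of the error which is nondecreasing in each Ritz value has a maximizer on $E_\gamma(\mathcal X)$ given by a matrix shift with positive eigenvalues. For $s=1$, part (b) recovers the uniqueness and the positive shift in [9, Theorem 4.10].

## 5. A MINI–DIMENSIONAL COUNTEREXAMPLE FOR SYMMETRIC PRECONDITIONERS

We show that the separation in Theorem 3.3(b) cannot be dropped, and that Theorem 4.2(a) fails if only symmetric preconditioners are allowed. We regard $\mathbf R^4$ as the span of the first four unit vectors of $\mathbf R^5$.

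**Theorem 5.1.** *For every $0<\gamma<1$ there are a number $\ell>3$ and a two–dimensional subspace $\mathcal X\subset\mathbf R^4$, satisfying (AR) for both matrices below, with the following properties.*

(a) *Let $A=\operatorname{diag}(1,1,2,3,\ell)$. Every preconditioner which maximizes $\theta_1(\mathcal X')$ among the symmetric admissible ones gives $\mathcal X'\not\subset\mathbf R^4$.*

(b) *Let $A=\operatorname{diag}(1,1,2,3)$. No symmetric admissible preconditioner attains $\theta_1^+$.*

*Proof.* We first expand the step near an eigenspace. Let $A=\operatorname{diag}(I_2,M^{-1})$ with a diagonal matrix $0<M<I$, and put $L=I-M$. For a matrix $Z$ with two independent columns consider
$$\mathcal X_\varepsilon=\operatorname{span}\begin{pmatrix}I_2\\ \varepsilon M^{1/2}L^{-1}Z\end{pmatrix}.$$
This basis is orthonormal up to $O(\varepsilon^2)$, and
$$H_1=I+O(\varepsilon^2),\qquad R=\begin{pmatrix}0\\ \varepsilon M^{-1/2}Z\end{pmatrix}+O(\varepsilon^2).$$
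Hence (AR) holds for small $\varepsilon>0$.

Let $W$ be the trailing diagonal block of $A^{1/2}B^{-1}A^{1/2}$. As $B$ runs through the symmetric admissible preconditioners, $W$ runs through all symmetric matrices with $\|I-W\|_2\le\gamma$. Uniformly in $B$,
$$X-B^{-1}R=\begin{pmatrix}I_2+O(\varepsilon)\\ \varepsilon M^{1/2}(L^{-1}-W)Z+O(\varepsilon^2)\end{pmatrix}.$$
Evaluating $A-I$ on this basis gives, again uniformly,
$$\theta_1(\mathcal X_\varepsilon')=1+\varepsilon^2\lambda_1\big(Z^T\Psi(W)Z\big)+O(\varepsilon^3), \tag{5.1}$$
where
$$\Psi(W)=(L^{-1}-W)L(L^{-1}-W)=L^{-1}-I+(I-W)^2-WMW.$$

*Dimension four.* Let $M=\operatorname{diag}(1/2,1/3)$, $w=(1,1)^T/\sqrt2$ and $v=(1,-1)^T/\sqrt2$. Put
$$W_0=I-\gamma ww^T,\qquad\Psi_*=\Psi(W_0)+\gamma^2vv^T=L^{-1}-I+\gamma^2I-W_0MW_0.$$
The matrices $\Psi(W_0)$ and $\Psi_*$ are positive definite because $L^{-1}>I\ge W_0$.

We claim that no symmetric $W$ with $\|I-W\|_2\le\gamma$ satisfies $\Psi(W)\ge\Psi_*$. Such a $W$ would give
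$$\Delta:=W_0MW_0-WMW\ge\gamma^2I-(I-W)^2\ge0,$$
and so $(M^{1/2}WM^{1/2})^2\le(M^{1/2}W_0M^{1/2})^2$. The square root is monotone on positive semidefinite matrices [2, Chapter V], hence $W\le W_0$. Therefore
$$0\le W-(1-\gamma)I\le\gamma vv^T,$$
which means that $W=W_0-\delta vv^T$ for some $\delta\ge0$. Now $w^T\Delta w=0$ and $w^T\Delta v=(1-\gamma)\delta/12$. Since $\Delta\ge0$, this forces $\delta=0$. But $\Psi(W_0)\ge\Psi_*$ is false, and the claim is proved.

Choose $Z=\Psi_*^{-1/2}$. By the claim and compactness,
$$c:=\max_W\lambda_1\big(Z^T\Psi(W)Z\big)<1.$$

*Dimension five.* Fix $\ell>\max\{3,1/(1-c)\}$. Append the diagonal entry $1/\ell$ to $M$ and a zero row to $Z$. This leaves $\mathcal X_\varepsilon$ unchanged. The symmetric matrix
$$\hat W=\begin{pmatrix}W_0&-\gamma v\\-\gamma v^T&1\end{pmatrix}$$
satisfies $(I-\hat W)^2=\gamma^2I$, so it is allowed. The leading $2\times2$ block of $\Psi(\hat W)$ is
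$$\Psi_*-\ell^{-1}\gamma^2vv^T\ge(1-\ell^{-1})\Psi_*.$$
The coefficient of $\varepsilon^2$ in (5.1) is thus at least $1-1/\ell>c$.

Let $m_4$ and $m_5$ be the maxima of $\theta_1(\mathcal X_\varepsilon')$ over the symmetric admissible preconditioners in the two dimensions. For small $\varepsilon>0$ we have shown $m_4<m_5$.

Suppose that a symmetric admissible $B$ in dimension five gives $\mathcal X_\varepsilon'\subset\mathbf R^4$. The leading $4\times4$ block of $B^{-1}$ is then a symmetric admissible preconditioner in dimension four which gives the same subspace. Hence $\theta_1(\mathcal X_\varepsilon')\le m_4$, and (a) follows.

By Corollary 3.2, $\theta_1^+$ is the same for both matrices. So $m_4<m_5\le\theta_1^+$, which is (b). □

If $Y$ satisfies (4.1) in this example, its fifth row $r$ obeys $r(\ell+S)=0$. For a shift with positive eigenvalues this gives $r=0$. The poorest subspaces in (a) therefore do not come from any such shift.

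## 6. CONCLUSION

Under (1.1), the possible results of one subspace step are the $s$–dimensional subspaces of an explicit quadratic cone. This yields the exact range of every Ritz value for every given subspace. For residuals of full rank, the description of poorest convergence by positive shifts carries over from vectors to subspaces, both for single Ritz values and for all of them together.

Under the same rank condition, symmetric preconditioners have the same extrema as long as the ranges are separated. For overlapping ranges our formulas remain valid bounds, but symmetric preconditioners need not attain them. We have not determined the exact symmetric extrema in that case. By Theorem 5.1, any formula for them must involve eigenvalues which do not contribute to the iterated subspace.

## APPENDIX A. COMMON NONPOSITIVE SUBSPACES OF TWO QUADRATIC FORMS

**Lemma A.1.** *Let $F_0,F_1\in\mathbf R^{n\times n}$ be symmetric, let $1\le k\le n$, and put $F(\tau)=(1-\tau)F_0+\tau F_1$. There is a $k$–dimensional subspace of $\mathbf R^n$ on which both forms are nonpositive if and only if*
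$$\lambda_k(F(\tau))\le0\qquad\text{for }0\le\tau\le1. \tag{A.1}$$

*Proof.* Necessity follows from the Courant–Fischer principle. We prove sufficiency by induction on $n$, the case $n=k$ being trivial.

Let $n>k$. The $k$–dimensional subspaces form a compact set, so the conclusion is preserved under limits of pairs $(F_0,F_1)$. Subtract a small multiple of $I$ from both matrices and then perturb them slightly. In this way we may assume that

- $\lambda_k(F(\tau))<0$ on $[0,1]$,
- $F_0$, $F_1$ and $F_1-F_0$ are nonsingular,
- $\det F(\tau)$ has $n$ distinct complex zeros $\tau_1,\dots,\tau_n$.

It suffices to find a hyperplane $z^\perp$ on which the restricted forms still satisfy (A.1).

Call $\tau\in[0,1]$ regular if $F(\tau)$ is nonsingular. For such $\tau$ let $\nu(\tau)\ge k$ be the number of negative eigenvalues of $F(\tau)$, and put
$$f(\tau)=z^TF(\tau)^{-1}z.$$
The restriction of $F(\tau)$ to $z^\perp$ has at least $\nu(\tau)-1$ negative eigenvalues. If $f(\tau)>0$, it has $\nu(\tau)$ of them. Indeed, the decomposition $\mathbf R^n=z^\perp\oplus\operatorname{span}\{F(\tau)^{-1}z\}$ is then $F(\tau)$–orthogonal, and the form is positive on the second summand. The finitely many nonregular points are covered by continuity. So we need a real $z\ne0$ with
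$$f(\tau)>0\quad\text{at all regular }\tau\text{ with }\nu(\tau)=k. \tag{A.2}$$

We first determine which functions $f$ are available. Choose nonzero $v_i$ with $F(\tau_i)v_i=0$, real for real zeros and conjugate for conjugate zeros. These are eigenvectors of $(F_1-F_0)^{-1}F_0$ for distinct eigenvalues, so $V=(v_1,\dots,v_n)$ is nonsingular. By symmetry,
$$V^TF(\tau)V=\operatorname{diag}\big(g_i(\tau-\tau_i)\big),\qquad g_i=v_i^T(F_1-F_0)v_i\ne0. \tag{A.3}$$
Therefore
$$f(\tau)=\sum_{i=1}^n\frac{(z^Tv_i)^2}{g_i(\tau-\tau_i)}.$$
For real $z$ the numbers $z^Tv_i$ can be prescribed freely, subject only to the conjugation symmetry. Hence $f$ can be any real rational function $\sum_ir_i/(\tau-\tau_i)$ with $r_ig_i\ge0$ at the real zeros.

At a real zero $\tau_i$, a simple eigenvalue of $F(\tau)$ passes through zero with derivative $g_i/(v_i^Tv_i)$. So, as $\tau$ increases, $\nu$ drops by one if $g_i>0$ and rises by one if $g_i<0$. Let $J$ be the set of zeros in $(0,1)$ at which $\nu$ jumps between $k$ and $k+1$.

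Suppose that $J\neq\emptyset$. Take
$$f(\tau)=\pm\prod_{\tau_i\in J}(\tau-\tau_i)^{-1}.$$
The conditions $f>0$ and $\nu=k$ both switch exactly at the points of $J$, so the sign can be chosen to make them coincide. If $\nu=k$ just to the right of $\tau_i\in J$, then $g_i>0$ and the residue $r_i$ is positive. If $\nu=k$ just to the left, then $g_i<0$ and $r_i<0$. Thus $f$ is available, and (A.2) holds.

Suppose that $J=\emptyset$. If $\nu>k$ at all regular points, any $z\ne0$ will do. Otherwise there is no zero in $[0,1]$, and $\nu=k$ throughout. If some $\tau_i$ is not real, take
$$f(\tau)=\frac1{(\tau-\tau_i)(\tau-\bar\tau_i)}.$$
If all $\tau_i$ are real, then (A.3) is a real congruence. Since $n>k$, one of its diagonal entries is positive on $[0,1]$, and we take its reciprocal for $f$. In each case (A.2) holds. □
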